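\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tB}{\texttt{B}}
\newcommand{\tP}{\texttt{P}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\hg}{\widehat{\mathbf{g}}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\begin{document}

\title{A Short Convergence Proof for Lightweight Personalized
Federated Learning via Two Orthogonal Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Personalized federated learning becomes cheaper when the gradients of the
shared layers are sparsified and the private layers are pruned. Tan, Zhang,
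Guo, Chang and Quek state a bound on the average squared gradient norm of
this scheme. Their proof uses two conditions that their theorem omits, and we
show that the bound can fail without either one. The theorem is therefore
false as stated. We give a short proof of a corrected bound, valid for every
learning rate under the stated assumptions alone. Under the two omitted
conditions, it implies the original inequality with the original constants.
The proof treats aggregation and sparsification as orthogonal projections and
applies the Pythagorean theorem once to each. We also determine exactly the
learning and sparsification rates for which the original statement needs no
correction.
\end{abstract}

\section{Introduction}
\subsection{Background and Motivations}

\IEEEPARstart{F}{ederated} learning (FL) on mobile devices has to cope with
scarce bandwidth, slow processors and data that differ between clients. Tan
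\emph{et al.}~\cite{tan} address these problems by splitting each model into
shared base layers, whose gradients are sparsified, and private
personalization layers, whose weights are pruned. Their main result,
\cite[Theorem~1]{tan}, bounds the average squared norm of the client
gradients for every learning rate $\eta\le 3/L_2$, where $L_2$ is the
smoothness constant. Its proof passes through three propositions, which
isolate and estimate six error terms.

Our aim is a simpler proof. It cannot be given in the full generality of the
statement, because the statement is false. Let two equally weighted clients
have losses $1+\sin x$ and $1-\sin x$ in a shared parameter $x$. Start at
$x=0$, with exact gradients, no compression and $\eta=1/L_2=1$. The gradients
cancel, so $x$ never moves and both gradients have norm $1$ forever. After
$T$ rounds, the theorem asserts $1\le 2/T$.

The proof in \cite{tan} tacitly uses two further conditions: that
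$\eta\ge 1/L_2$, and that the variance bound also holds between different
clients. We recover everything that proof establishes, and we settle the
remaining cases. Our contributions are the following.
\begin{itemize}
\item We prove a bound for all $\eta>0$ from the assumptions of \cite{tan}
alone (Theorem~\ref{thm:main}). Under the two tacit conditions, it is term by
term at least as strong as the original. The six error estimates are replaced
by two uses of a one-line lemma.
\item We show that the original statement, with nothing added, is true
exactly when $(3-L_2\eta)\bar k\le L_2\eta$, where $\bar k$ is the mean
fraction of base-gradient entries sent (Theorem~\ref{thm:range}). Neither
tacit condition is enough by itself.
\item We extend the bound to magnitude-based masks, which \cite{tan} allows
in the algorithm but replaces by random masks in the analysis.
\end{itemize}

\subsection{Related Works}
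\subsubsection{Compressed and inexact gradients}
Telescoping a descent inequality is the standard way to analyze nonconvex
stochastic gradient descent \cite{ghadimi}. We use that inequality with the
inner product written as a combination of squares, as in \cite{page} and in
\cite{tan} itself. Ajalloeian and Stich~\cite{ajalloeian} analyzed biased
gradients, including sparsified ones, and showed how a bias produces an error
floor. Mohtashami \emph{et al.}~\cite{mohtashami} treated masked gradients
evaluated at perturbed weights. The elementary error bounds for random and
top-$k$ masks appear in \cite{stich}. Our estimate of the cost of pruning is
the one in \cite{tan}.

\subsubsection{Personalized Federated Learning}
The split into base and personalization layers comes from \cite{fedper}.
Pillutla \emph{et al.}~\cite{pillutla} proved nonconvex guarantees for such
models without compression. Our heterogeneity term $H$ is their partial
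gradient diversity, averaged along the trajectory. They average the base
gradients over the clients before taking a norm, whereas \cite{tan} takes the
norms first. This is why $H$ cannot be removed here. The view of aggregation
as a projection in a product space is familiar from operator splitting
\cite{fedsplit,splitting}.

\subsubsection{Summary}
The tools we use are classical. What we add is their combination into a short
proof, the corrected statement, and the counterexamples. We know of no other
proof or correction of \cite[Theorem~1]{tan}. All references to \cite{tan}
are to its arXiv version.

Section~II fixes the model and Section~III proves the bound. Section~IV
treats magnitude-based masks, Section~V gives the counterexamples, and
Section~VI concludes.

\section{System Model}
We work in the setting of \cite{tan}. The wireless model plays no part in the
theorem and is omitted. Table~\ref{tab:notation} lists the main symbols.

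\begin{table}[ht]
\caption{Main Notations}
\label{tab:notation}
\centering
\begin{tabular}{c|l}
\toprule
Notation & Definition\\
\midrule
$F_n,\ \gamma_n$ & risk and weight of client $n$\\
$\vw_{n,t},\ \hw_{n,t}$ & model before and after pruning\\
$\vh_{n,t},\ \hg_{n,t}$ & exact and stochastic gradient at $\hw_{n,t}$\\
$k_{n,t},\ r_{n,t}$ & fractions kept by sparsification and pruning\\
$a=L_2\eta$ & normalized learning rate\\
$A,\ K_t$ & aggregation and sparsification maps\\
$H$ & mean dispersion of the base gradients\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Personalized Federated Learning Model}
There are $N$ clients, with weights $\gamma_n>0$ summing to $1$. Client $n$
has an empirical risk $F_n:\mathbb{R}^d\to\mathbb{R}$ with a minimizer
$\vw_{n,*}$. Each vector in $\mathbb{R}^d$ is split as
$[\vx^{\tB};\vx^{\tP}]$, with $d^{\tB}$ base coordinates and $d^{\tP}$
personalization coordinates. In round $t$, client $n$ holds
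$\vw_{n,t}=[\vw_t^{\tB};\vw_{n,t}^{\tP}]$.

\subsection{Gradient Sparsification and Model Pruning}
The initial models and the rates $k_{n,t},r_{n,t}\in[0,1]$ are given. In
round $t=1,\dots,T$, client $n$ draws a mini-batch, a mask
$\mathbf{r}_{n,t}\in\{0,1\}^{d^{\tP}}$ with $r_{n,t}d^{\tP}$ ones, and a mask
$\mathbf{k}_{n,t}\in\{0,1\}^{d^{\tB}}$ with $k_{n,t}d^{\tB}$ ones. Given the
past, these three draws are independent and both masks are uniform. The
client computes a stochastic gradient $\hg_{n,t}$ at the pruned model
\[
\hw_{n,t}=[\vw_t^{\tB};\ \mathbf{r}_{n,t}\odot\vw_{n,t}^{\tP}],
\]
where $\odot$ is the entrywise product. The update is
$\vw_{n,t+1}=\hw_{n,t}-\eta\vu_{n,t}$, with
\begin{equation}\label{eq:update}
\vu_{n,t}=\Big[\sum_{i=1}^N\gamma_i\,
\mathbf{k}_{i,t}\odot\hg_{i,t}^{\tB};\ \hg_{n,t}^{\tP}\Big].
\end{equation}
We write $\vh_{n,t}=\nabla F_n(\hw_{n,t})$,
$\bar k_t=\sum_n\gamma_nk_{n,t}$ and $\bar k=\frac1T\sum_t\bar k_t$.

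A uniform mask $\mathbf{m}$ of rate $\rho$ deletes each coordinate with
probability $1-\rho$. Hence, for fixed $\vx$,
\begin{equation}\label{eq:mask}
\E\|\vx-\mathbf{m}\odot\vx\|^2=(1-\rho)\|\vx\|^2.
\end{equation}

\section{Convergence Analysis and Problem Formulation}
\subsection{Assumptions and the Original Bound}
The following assumptions are those of \cite{tan}. As in the proofs there,
the conditions on stochastic gradients apply at the pruned models, where the
gradients are computed. The symbol $\E_{\mathcal D}$ averages over the
current mini-batch only, and $\E$ over all randomness.

\begin{assumption}[Smoothness]\label{as:1}
Each $F_n$ is $L_1$-Lipschitz and has an $L_2$-Lipschitz gradient. In
particular,
\begin{equation}\label{eq:smooth}
F_n(\vx)\le F_n(\vy)+\langle\nabla F_n(\vy),\vx-\vy\rangle
+\tfrac{L_2}{2}\|\vx-\vy\|^2.
\end{equation}
\end{assumption}

\begin{assumption}[Sampling noise]\label{as:2}
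$\E_{\mathcal D}\,\hg_{n,t}=\vh_{n,t}$ and
$\E_{\mathcal D}\|\vh_{n,t}-\hg_{n,t}\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:3}
$\E_{\mathcal D}\|\hg_{n,t}\|^2\le G^2$ and $\|\vw_{n,t}\|\le M$.
\end{assumption}

By Jensen's inequality, $\|\vh_{n,t}\|\le G$. The quantity to be bounded is
\[
X=\frac1T\sum_{t=1}^T\sum_{n=1}^N\gamma_n\E\|\vh_{n,t}\|^2 .
\]
Theorem~1 of \cite{tan} asserts that, for $\eta\le3/L_2$,
\begin{align*}
X\le{}&\frac{2}{\eta T}\sum_n\gamma_n
\big(F_n(\vw_{n,1})-F_n(\vw_{n,*})\big)\\
&+\frac{2}{\eta T}\sum_t\sum_n\gamma_n(\Psi_1+\Psi_2),
\end{align*}
where
\begin{align*}
\Psi_1&=L_1M\sqrt{1-r_{n,t}}+\tfrac12(L_2\eta^2-\eta)G^2
+\tfrac32\eta\sigma^2,\\
\Psi_2&=\tfrac12(L_2\eta^2-3\eta)G^2\,\bar k_t+\eta G^2 .
\end{align*}
Put $a=L_2\eta$, and collect the initial gap and the pruning terms in
\begin{align*}
R={}&\frac{2}{\eta T}\sum_n\gamma_n
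\big(F_n(\vw_{n,1})-F_n(\vw_{n,*})\big)\\
&+\frac{2L_1M}{\eta T}\sum_t\sum_n\gamma_n\sqrt{1-r_{n,t}} .
\end{align*}
The asserted inequality is then exactly
\begin{equation}\label{eq:orig}
X\le R+3\sigma^2+\big[2(1-\bar k)+(a-1)(1+\bar k)\big]G^2 .
\end{equation}
Its derivation in \cite{tan} uses two conditions that do not follow from the
assumptions:
\begin{gather}
a\ge1,\tag{C1}\label{eq:C1}\\
\E\|\vh_{n,t}^{\tB}-\hg_{i,t}^{\tB}\|^2\le\sigma^2
\quad\text{for all }n,i,t.\tag{C2}\label{eq:C2}
\end{gather}
The first enters when upper bounds are multiplied by $(L_2\eta^2-\eta)/2$ to
obtain $\Psi_1$ and $\Psi_2$. The second is invoked to obtain $\Psi_1$,
although Assumption~\ref{as:2} gives it only for $i=n$. Our bound assumes
neither. It contains instead the quantity $H=\frac1T\sum_tH_t$, where
\[
H_t=\sum_n\gamma_n\,
\E\Big\|\vh_{n,t}^{\tB}-\sum_i\gamma_i\vh_{i,t}^{\tB}\Big\|^2 .
\]

\subsection{Convergence Analysis}
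One elementary lemma will bound the distance from the update direction to the
exact gradients. The usual descent argument then gives the theorem.

\begin{lemma}\label{lem:proj}
If $Q$ is an orthogonal projection in an inner product space, then
\[
\|\vx-Q\vy\|^2\le\|\vx-Q\vx\|^2+\|\vx-\vy\|^2 .
\]
\end{lemma}
\begin{proof}
The vector $\vx-Q\vy$ is the orthogonal sum of $\vx-Q\vx$ and $Q(\vx-\vy)$,
and $Q$ does not increase norms.
\end{proof}

We drop the client index to denote a tuple over all clients, as in
$\vh_t=(\vh_{1,t},\dots,\vh_{N,t})$. Tuples carry the inner product
$\langle\vx,\vy\rangle_\gamma=\sum_n\gamma_n\langle\vx_n,\vy_n\rangle$. Let
$K_t$ apply the mask $\mathbf{k}_{n,t}$ to the $n$th base block, and let $A$
replace every base block by the $\gamma$-weighted mean of the base blocks.
Both maps leave the personalization blocks unchanged. Both are orthogonal
projections: $K_t$ onto a coordinate subspace, and $A$ onto the tuples whose
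base blocks agree. In this notation, \eqref{eq:update} reads
\[
\vu_t=AK_t\hg_t .
\]

\begin{proposition}\label{prop:dir}
In every round, $\E\|\vu_t\|_\gamma^2\le G^2$ and
\[
\E\|\vh_t-\vu_t\|_\gamma^2\le H_t+(1-\bar k_t)G^2+\sigma^2 .
\]
\end{proposition}
\begin{proof}
The first claim holds because $\|\vu_t\|_\gamma\le\|\hg_t\|_\gamma$. For the
second, apply Lemma~\ref{lem:proj} to $A$ and then to $K_t$:
\begin{align}
&\|\vh_t-AK_t\hg_t\|_\gamma^2\notag\\
&\ \le\|\vh_t-A\vh_t\|_\gamma^2+\|\vh_t-K_t\hg_t\|_\gamma^2
\label{eq:first}\\
&\ \le\|\vh_t-A\vh_t\|_\gamma^2+\|\vh_t-K_t\vh_t\|_\gamma^2
+\|\vh_t-\hg_t\|_\gamma^2 .\notag
\end{align}
Take expectations in the last line. The first term gives $H_t$. The second
gives at most $(1-\bar k_t)G^2$ by \eqref{eq:mask}, since $\mathbf{k}_{n,t}$
is independent of $\vh_{n,t}$. The third gives at most $\sigma^2$.
\end{proof}

\begin{theorem}\label{thm:main}
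Under Assumptions~\ref{as:1}--\ref{as:3}, for every $\eta>0$,
\begin{equation}\label{eq:main}
X\le R+H+\sigma^2+\big[(1-\bar k)+(a-1)_+\big]G^2 ,
\end{equation}
where $x_+=\max\{x,0\}$. In particular, the original bound \eqref{eq:orig}
holds if $a\ge1$ and $H\le2\sigma^2$, and hence under \eqref{eq:C1} and
\eqref{eq:C2}.
\end{theorem}
\begin{proof}
Let $\Phi(\vx)=\sum_n\gamma_nF_n(\vx_n)$. Averaging \eqref{eq:smooth} over
the clients gives
\begin{align*}
&\tfrac2\eta\big(\Phi(\hw_t)-\Phi(\vw_{t+1})\big)
\ge2\langle\vh_t,\vu_t\rangle_\gamma-a\|\vu_t\|_\gamma^2\\
&\qquad=\|\vh_t\|_\gamma^2-\|\vh_t-\vu_t\|_\gamma^2
-(a-1)\|\vu_t\|_\gamma^2 .
\end{align*}
By the Lipschitz property, Jensen's inequality and \eqref{eq:mask},
\begin{equation}\label{eq:prune}
\E\big[F_n(\hw_{n,t})-F_n(\vw_{n,t})\big]\le L_1M\sqrt{1-r_{n,t}} .
\end{equation}
These two inequalities and Proposition~\ref{prop:dir} yield
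\begin{align*}
\E\|\vh_t\|_\gamma^2\le{}&
\frac2\eta\,\E\big[\Phi(\vw_t)-\Phi(\vw_{t+1})\big]\\
&+\frac{2L_1M}{\eta}\sum_n\gamma_n\sqrt{1-r_{n,t}}\\
&+H_t+\sigma^2+\big[(1-\bar k_t)+(a-1)_+\big]G^2 .
\end{align*}
Average over $t$. The first term telescopes, and
$F_n(\vw_{n,T+1})\ge F_n(\vw_{n,*})$. This proves \eqref{eq:main}.

If $a\ge1$ and $H\le2\sigma^2$, then \eqref{eq:main} implies \eqref{eq:orig}
term by term. Finally, the weighted mean minimizes
$\mathbf{z}\mapsto\sum_n\gamma_n\|\vh_{n,t}^{\tB}-\mathbf{z}\|^2$. Comparing
it with $\mathbf{z}=\hg_{1,t}^{\tB}$ shows that \eqref{eq:C2} implies
$H_t\le\sigma^2$.
\end{proof}

\begin{remark}
The argument in \cite{tan} fixes one client, follows the two blocks
separately, and splits the errors with
$\|\vx+\vy\|^2\le2\|\vx\|^2+2\|\vy\|^2$. Summing over the clients first turns
aggregation into a projection. The blocks then need no separate treatment,
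and the errors split without the factor $2$.
\end{remark}

\subsection{Problem Formulation}
Suppose that $H$ is replaced by an upper bound that does not depend on the
rates, such as the diversity bound assumed in \cite{pillutla}. Up to an
additive constant, the right-hand side of \eqref{eq:main} becomes
\[
\sum_t\sum_n\gamma_n\big(\theta_1\sqrt{1-r_{n,t}}-\theta_2k_{n,t}\big),
\]
with $\theta_1=2L_1M/(\eta T)$ and $\theta_2=G^2/T$. The resource allocation
problem of \cite{tan} has this same objective with $\theta_2=(3-a)G^2/T$. The
correction therefore changes one coefficient of that problem and preserves
its form.

\section{Extensions}
In practice, a mask often keeps the entries of largest magnitude. The
sparsification mask then depends on the gradient, and one line of the proof
changes.

\begin{proposition}\label{prop:topk}
Suppose that either or both kinds of mask keep the largest-magnitude entries
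of the vector they act on. Under Assumptions~\ref{as:1}--\ref{as:3}, for
every $\eta>0$,
\[
X\le R+H+2\sigma^2+\big[2(1-\bar k)+(a-1)_+\big]G^2 .
\]
In particular, \eqref{eq:orig} still holds under \eqref{eq:C1} and
\eqref{eq:C2}.
\end{proposition}
\begin{proof}
Such a mask minimizes $\|\vx-\mathbf{m}\odot\vx\|$ among the masks of its
rate, so \eqref{eq:mask} holds with ``$\le$'' for the vector it acts on. Thus
\eqref{eq:prune} is unchanged, and
$\E\|\hg_t-K_t\hg_t\|_\gamma^2\le(1-\bar k_t)G^2$. Bound the last term of
\eqref{eq:first} by
\[
2\|\vh_t-\hg_t\|_\gamma^2+2\|\hg_t-K_t\hg_t\|_\gamma^2
\]
and continue as before. The final claim follows because \eqref{eq:C2} gives
$H\le\sigma^2$.
\end{proof}

\section{Counterexamples}
We now determine when \eqref{eq:orig} follows from the stated assumptions
alone.

\begin{theorem}\label{thm:range}
Fix $a\in(0,3]$ and a rational $\bar k\in[0,1]$. The bound \eqref{eq:orig}
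holds for all instances that have these parameters and satisfy
Assumptions~\ref{as:1}--\ref{as:3} if and only if
\[
(3-a)\bar k\le a .
\]
Moreover, there is a counterexample satisfying \eqref{eq:C1}, and for every
$a<1$ there is one satisfying \eqref{eq:C2}.
\end{theorem}
\begin{proof}
Put $\delta=(3-a)\bar k-a$. The right-hand side of \eqref{eq:orig} equals
$R+3\sigma^2+(1-\delta)G^2$. If $\delta\le0$, the bound follows from
$X\le G^2$ and $R\ge0$.

Let $\delta>0$. Choose $d^{\tB}$ so that $\bar kd^{\tB}$ is an integer, take
$d^{\tP}=1$, and set $s(\vw)=\sum_jw_j^{\tB}/\sqrt{d^{\tB}}$. Take two
clients with one sample each, $\gamma_1=\gamma_2=\frac12$, and
\[
F_1(\vw)=1+\sin s(\vw),\qquad F_2(\vw)=1-\sin s(\vw).
\]
Start at $\mathbf{0}$, with $\eta=a$, $k_{n,t}=\bar k$ and $r_{n,t}=1$. The
assumptions hold throughout the $T$ rounds with $L_1=L_2=G=1$, $\sigma=0$ and
$M=aT$. As nothing is pruned, $M$ does not enter the bound, and $R=2/(aT)$.

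When $s=0$, all base-gradient entries equal $1/\sqrt{d^{\tB}}$ for client $1$
and $-1/\sqrt{d^{\tB}}$ for client $2$. The two masks keep equally many
entries, so the entries of the aggregate sum to zero, whichever masks are
drawn. Hence $s=0$ in every round and $X=1$. Now \eqref{eq:orig} reads
\[
1\le\frac{2}{aT}+1-\delta ,
\]
which is false for $T>2/(a\delta)$. The case $a=\bar k=1$ satisfies
\eqref{eq:C1}.

Finally, let $a<1$ and $\bar k=1$, and keep only client $1$, with weight $1$.
Then \eqref{eq:C2} holds. The right-hand side of \eqref{eq:orig} is
$2/(aT)-2(1-a)$, which is negative for $T>1/(a(1-a))$.
\end{proof}

\begin{remark}
In the two-client example with $\bar k=1$ and $a\le1$, we have $X=H=1$, and
\eqref{eq:main} reads $1\le2/(aT)+1$. The coefficient of $H$ in
Theorem~\ref{thm:main} is therefore the best possible.
\end{remark}

\section{Conclusions}
Two applications of the Pythagorean theorem and one descent inequality give a
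convergence bound for personalized FL with sparsification and pruning, at
every learning rate. This bound implies the inequality of \cite{tan} under
the conditions that the original proof uses. Without those conditions, the
original inequality is guaranteed only in the range where it already follows
from the boundedness of the gradients.

\end{document}
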